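\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{The Rank Barrier as a Limit on Memorisation:\\
Sharp Training-Loss Bounds for Holomorphic Networks with Learned Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer network with activation $z^k$ and learned scalar embeddings outputs a table of rank at most $k+1$. Kam et al.\ observed this rank barrier and asserted that it bounds the training loss just as it bounds the population loss. How much of it survives when the network sees only a random fraction $\alpha$ of a $p\times p$ table? We prove that, for every target and with no restriction on the weights, the training loss is at least a constant times the normalised energy of the target beyond its top $O(\alpha^{-2}k\log(k/\alpha))$ singular values. This is an Eckart--Young theorem on a random set of entries, and it holds for all matrices of rank $k+1$. The number of discarded singular values has the optimal order for $k^{-10}\le\alpha\le1/2$: we construct networks that memorise non-representable tasks of rank $\Omega(\alpha^{-2}k\log k)$. We also show that the full population floor holds, up to $o(1)$, once the number of examples $N$ is much larger than $kp\log p$. For modular multiplication at fixed degree and $N\gg p\log^4p$, the optimal training loss is $1-\Theta(p/N)$. The asserted error term $O(N^{-1/2})$ is therefore right for this task at a constant training fraction and wrong for sparser samples.
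\end{abstract}

\section{Introduction}

Grokking begins with a network that fits its training set \cite{power}. Kam, Cadet, Bessafi and Cadet \cite{kam} study a model in which this first stage can be impossible. Their network has activation $z^k$ and receives two residues modulo $p$ as roots of unity. At every width its outputs lie in one linear space of dimension $k+1$. If the target is at squared distance $\delta^2$ from that space, their Theorem~3 bounds the loss on $N$ random examples from below by
\begin{equation}\label{eq:claim}
\delta^2-O(N^{-1/2}).
\end{equation}
The lesson they draw is that a task which cannot be represented cannot be memorised.

They then let the network learn its encoding. The linear space disappears, but the $p\times p$ table of outputs still has rank at most $k+1$. In \cite[\S3.6]{kam} it is asserted that \eqref{eq:claim} persists, with $\delta^2$ now the normalised energy of the target beyond its top $k+1$ singular values. This is the step that would make their lesson independent of the encoding.

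The step is harder than it looks. A low-rank matrix can be small on every training pair and arbitrarily large elsewhere, so its training loss need not resemble its population loss. Clipping the loss does not help either. Dvir and Liu \cite{dl} showed that a matrix of rank $o(p/\log p)$ can agree with the encoded multiplication table on all but a vanishing fraction of its entries. The squared error of such a matrix sits on a sparse set, and we must show that no low-rank matrix, chosen after seeing the sample, can keep its errors away from that sample.

Our main result determines how much of the barrier survives. Suppose that a fraction $\alpha$ of the table is sampled. Theorem~\ref{thm:main} shows that, for every target, the training loss is at least a constant times the normalised energy beyond the top
\[
m\asymp\alpha^{-2}\,k\log(k/\alpha)
\]
singular values. The index $m$ does not depend on $p$, and nothing is assumed about the target or the size of the weights. Theorem~\ref{thm:mem} shows that both the logarithm and the factor $\alpha^{-2}$ are needed, for the architecture of \cite{kam} itself. Together they say that, for large $k$ and $k^{-10}\le\alpha\le1/2$, the largest rank of a task that degree $k$ can memorise is
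\[
\Theta\bigl(\min\{p,\ \alpha^{-2}k\log k\}\bigr),
\]
whereas a representable task has rank at most $k+1$.

We also repair the additive bound \eqref{eq:claim}. For every task the training loss is at least $\delta^2-o(1)$ when $N\gg kp\log p$ (Theorem~\ref{thm:floor}). For multiplication at fixed degree the optimal loss is $1-\Theta(p/N)$ when $N\gg p\log^4p$ (Corollary~\ref{cor:ab}). At a constant training fraction, the loss on multiplication stays near $1$ until the degree has order $p/\log p$. Raising this to order $p$ by an argument that uses only rank would prove a superlinear rigidity bound for the Fourier matrix (Proposition~\ref{prop:rigid}).

The closest earlier result is the determination of the minrank of a random graph \cite{grw,abgmm}, which concerns exact fits to a diagonal target. Theorem~\ref{thm:main} covers all targets and bounds the error of approximate fits. Section~\ref{sec:related} compares it with that work and with the literature on matrix completion.

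\section{Setup}

The network of \cite{kam} with learned embeddings $e_1,e_2:\Zp\to\C$ and degree $k\ge2$ has output table
\begin{equation}\label{eq:arch}
Y_{ab}=\sum_{j=1}^Hv_j\bigl(W_{1j}e_1(a)+W_{2j}e_2(b)\bigr)^k
=\sum_{l=0}^kc_l\,e_1(a)^le_2(b)^{k-l}.
\end{equation}
Hence $\rank Y\le k+1$. We take $H\ge k+1$, so that every coefficient vector $(c_l)$ occurs \cite[Lemma~3]{kam}. Our lower bounds are stated for all matrices of rank at most $r$, where $r\ge1$. They apply to networks of any width with $r=k+1$.

\paragraph{Tasks and training sets.}
Let $p$ be an odd prime and $\omega=e^{2\pi i/p}$. A task $f:\Zp^2\to\Zp$ has target matrix $T=(\omega^{f(a,b)})$. The training set $S$ contains each entry independently with probability $\alpha\in(0,1]$, and $N=\alpha p^2$. Write
\[
\langle A,B\rangle_S=\sum_{(a,b)\in S}A_{ab}\overline{B_{ab}},\qquad
\|A\|_S^2=\langle A,A\rangle_S,\qquad
L_S(Y)=\frac{\|T-Y\|_S^2}{|S|}.
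\]
A network \emph{memorises} the task if $Y=T$ on $S$. We use the same sampling model for general $n\times n$ matrices, $n\ge2$.

Our lower bounds also cover a uniformly random set of exactly $N$ entries, as used in \cite{kam}. For Theorem~\ref{thm:main}, such a set can be coupled to contain an independent sample of density $\alpha/2$, except with probability $e^{-\Omega(N)}$. For Theorems~\ref{thm:floor} and~\ref{thm:ab}, conditioning on $|S|=N$ multiplies the failure probability by at most $p^2+1$.

\paragraph{Singular values and lines.}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the operator, Frobenius and entrywise maximum norms. The Eckart--Young theorem says that
\[
\tau_m(T):=\sum_{i>m}\sigma_i(T)^2=\min_{\rank Y\le m}\|T-Y\|_F^2 .
\]
The population floor of a task is $\delta^2=\tau_r(T)/p^2$. A \emph{line} is a row or a column, and its \emph{energy} is its squared Euclidean norm. To \emph{erase} a line is to set it to zero. Erasing $t$ lines does not increase the rank, and it subtracts a matrix of rank at most $t$.

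\paragraph{Concentration.}
If $X$ is a sum of independent variables in $[0,B]$ and $\E X=\mu$, the Chernoff bound gives, for $0<\eps\le1$ and $u>0$,
\begin{equation}\label{eq:chernoff}
\Pr\bigl[X>(1+\eps)\mu+Bu/\eps\bigr]\le e^{-u},\qquad
\Pr\bigl[X<(1-\eps)\mu-Bu/\eps\bigr]\le e^{-u}.
\end{equation}
The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural.

\section{The Rank Barrier on a Training Set}

We first show that sampling preserves the energy of a low-rank matrix, up to an error controlled by its heaviest line. A rescaling argument then deals with heavy lines. Splitting the sample in two brings in an arbitrary target, and passing to a small submatrix removes the dependence on $p$. The last two subsections prove the additive bounds.

\subsection{Describing a Gram matrix at every scale}

Let $\mathcal K_s$ be the set of positive semidefinite Hermitian $s\times s$ matrices whose diagonal entries are at most $1$. We describe such a matrix by listing the corrections made by a learner that tries to guess it, as in \cite{hr}. The learner uses the log-determinant potential of Christiano \cite{christiano}.

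\begin{lemma}[Multiscale description]\label{lem:code}
There are an alphabet of $4s^2+1$ letters and a decoding rule, depending only on $s$, with the following property. For each $X\in\mathcal K_s$ there are matrices $X_0,X_1,\ldots\in\mathcal K_s$ and words $w_0,w_1,\ldots$ such that $w_j$ decodes to $(X_0,\dots,X_j)$ and
\[
\|X-X_j\|_\infty\le2^{-j},\qquad \sum_{j\ge0}4^{-j}|w_j|\le33s .
\]
\end{lemma}

\begin{proof}
Let $\Phi(Z)=\log\det(I+Z)$. By Hadamard's inequality, $0\le\Phi\le s\log2$ on $\mathcal K_s$. With $A=I+Z$, the second derivative of $\Phi$ in a Hermitian direction $\Delta$ is $-\|A^{-1/2}\Delta A^{-1/2}\|_F^2$. Since
\[
|\Delta_{ab}|\le\sqrt{A_{aa}A_{bb}}\,\|A^{-1/2}\Delta A^{-1/2}\|_F\le2\|A^{-1/2}\Delta A^{-1/2}\|_F,
\]
this derivative is at most $-\|\Delta\|_\infty^2/4$. So $\Phi$ has a unique maximiser $Z$ on any nonempty compact convex $\mathcal C\subseteq\mathcal K_s$, and
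\begin{equation}\label{eq:drop}
\Phi(Z')\le\Phi(Z)-\|Z'-Z\|_\infty^2/8\qquad\text{for all }Z'\in\mathcal C.
\end{equation}

The decoder keeps a level $j$, a set $\mathcal C$ and its maximiser $Z$. Initially $j=0$ and $\mathcal C=\mathcal K_s$. The letters are a separator and the triples $(a,b,\zeta)$ with $\zeta\in\{\pm1,\pm i\}$. On reading the separator, the decoder outputs $X_j=Z$ and increases $j$ by one. On reading a triple, it replaces $\mathcal C$ by
\[
\{Z'\in\mathcal C:\ \re\bigl(\zeta(Z'_{ab}-Z_{ab})\bigr)\ge2^{-j-1}\}
\]
and updates $Z$.

To encode $X$, run the decoder. If $\|X-Z\|_\infty\le2^{-j}$, write the separator. Otherwise some triple satisfies $\re(\zeta(X_{ab}-Z_{ab}))\ge2^{-j-1}$, and we write it. The matrix $X$ always remains in $\mathcal C$. By \eqref{eq:drop}, each triple at level $j$ lowers $\Phi(Z)$ by at least $4^{-j}/32$. The numbers $n_j$ of triples at the various levels therefore satisfy $\sum_j4^{-j}n_j\le32s\log2\le23s$. Let $w_j$ be the text up to and including the separator of level $j$. Then
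\[
\sum_j4^{-j}|w_j|=\frac43\sum_j4^{-j}(n_j+1)\le33s.\qedhere
\]
\end{proof}

All scales draw on the same budget $s\log2$. A separate net at each scale would cost an extra logarithm, and the final bound would no longer be sharp.

\subsection{Sampling preserves energy}

\begin{lemma}[Bounded factors]\label{lem:factor}
Let $0<\eps\le1/2$. With probability at least $1-n^{-10}$, the following holds for all sets $I$ of rows and $J$ of columns. If a matrix on $I\times J$ has entries $Y_{ab}=\langle x_a,y_b\rangle$ with $\max_a\|x_a\|\cdot\max_b\|y_b\|\le\gamma$, then
\[
\bigl|\|Y\|_S^2-\alpha\|Y\|_F^2\bigr|\le\eps\alpha\|Y\|_F^2+C\eps^{-3}\gamma^2(|I|+|J|)\log n .
\]
\end{lemma}

\begin{proof}
By rescaling, assume that $\gamma=1$ and all the vectors have norm at most $1$. Then $Y$ is a block of a Gram matrix $X\in\mathcal K_s$, where $s=|I|+|J|$. Apply Lemma~\ref{lem:code}. For $(a,b)\in I\times J$, put $\psi_j(a,b)=|(X_j)_{ab}|^2$ if $j$ is the first index with $|(X_j)_{ab}|>2^{-j}/\eps$, and put $\psi_j(a,b)=0$ otherwise.

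Such an index exists exactly when $Y_{ab}\ne0$. It is positive, because $|(X_0)_{ab}|\le1$. At this index
\[
|Y_{ab}-(X_j)_{ab}|\le\eps|(X_j)_{ab}|,\qquad
|(X_j)_{ab}|\le|(X_{j-1})_{ab}|+3\cdot2^{-j}\le4\cdot2^{-j}/\eps .
\]
Thus $\psi=\sum_j\psi_j$ satisfies
\begin{equation}\label{eq:psi}
\bigl|\psi(a,b)-|Y_{ab}|^2\bigr|\le6\eps|Y_{ab}|^2,\qquad 0\le\psi_j\le16\cdot4^{-j}\eps^{-2}.
\end{equation}

The function $\psi_j$ is determined by $(I,J,w_j)$. There are at most $(2n)^s$ pairs $(I,J)$ of total size $s$, and at most $(17n^2)^l$ words of length $l$. Apply \eqref{eq:chernoff} with $u=C(s+|w_j|)\log n$ to every triple $(I,J,w_j)$ that can arise. By a union bound, with probability at least $1-n^{-10}$ all of them satisfy
\[
\Bigl|\sum_{S\cap(I\times J)}\psi_j-\alpha\sum_{I\times J}\psi_j\Bigr|
\le\eps\alpha\sum_{I\times J}\psi_j+C\eps^{-3}4^{-j}(s+|w_j|)\log n .
\]
Sum over $j$, using Lemma~\ref{lem:code} and \eqref{eq:psi}. This gives the claim with $C\eps$ in place of $\eps$, and rescaling $\eps$ completes the proof.
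\end{proof}

A low-rank matrix need not have uniformly short factors. It can, however, be cut into rectangles so that long factors occur only on small rectangles.

\begin{lemma}[Sampling inequality]\label{lem:sample}
There is an absolute constant $C_1\ge1$ with the following property. On the event of Lemma~\ref{lem:factor}, every $Y$ of rank at most $r$ whose lines have energy at most $\lambda$ satisfies
\begin{equation}\label{eq:sample}
\bigl|\|Y\|_S^2-\alpha\|Y\|_F^2\bigr|\le\eps\alpha\|Y\|_F^2+C_1\eps^{-3}r\lambda\log n .
\end{equation}
\end{lemma}

\begin{proof}
Take orthogonal projections $P,Q$ of rank at most $r$ with $Y=PY=YQ$. Give row $a$ the score $P_{aa}$ and column $b$ the score $Q_{bb}$. List all $2n$ lines by decreasing score, $\ell_1\ge\dots\ge\ell_{2n}$, so that $\sum_j\ell_j\le2r$. Let $G_i$ consist of the lines in positions $2^i\le j<2^{i+1}$.

For each $i\ge0$ form two rectangles. The first has its rows in $G_i$ and its columns in $G_0\cup\dots\cup G_i$. The second has its columns in $G_i$ and its rows in $G_0\cup\dots\cup G_{i-1}$. These rectangles partition the matrix, and those of index $i$ have fewer than $2^{i+1}$ lines.

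The identity $Y=PY$ writes $Y_{ab}$ as an inner product of a vector of squared norm $P_{aa}$ with one of squared norm at most $\lambda$. So Lemma~\ref{lem:factor} applies to the first rectangle with $\gamma^2=\lambda\ell_{2^i}$. The identity $Y=YQ$ does the same for the second. Add the resulting inequalities and use $\sum_i2^i\ell_{2^i}\le2\sum_j\ell_j\le4r$.
\end{proof}

\subsection{Removing the bound on the weights}

Learned embeddings can make $\lambda$ arbitrarily large. We shrink the heavy lines by a variant of Sinkhorn scaling \cite{sinkhorn} in which no entry is allowed to grow.

\begin{lemma}[Damping]\label{lem:damp}
For every matrix $E$ and every $\lambda>0$ there is a matrix $E'$ of the same rank such that $|E'_{ab}|\le|E_{ab}|$ for all $a,b$, every line of $E'$ has energy at most $\lambda$, and $E'=E$ outside at most $2\|E'\|_F^2/\lambda$ lines.
\end{lemma}

\begin{proof}
The function
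\[
\sum_{a,b}|E_{ab}|^2e^{-x_a-y_b}+\lambda\sum_ax_a+\lambda\sum_by_b
\]
is coercive on the orthant $x,y\ge0$, so it has a minimiser there. Put $E'_{ab}=E_{ab}e^{-(x_a+y_b)/2}$. The derivative in $x_a$ equals $\lambda$ minus the energy of row $a$ of $E'$. At the minimiser it is nonnegative, and it vanishes if $x_a>0$. Hence all rows have energy at most $\lambda$, and at most $\|E'\|_F^2/\lambda$ of them have $x_a>0$. The same holds for columns.
\end{proof}

\begin{lemma}[Erasure]\label{lem:erase}
On the event of Lemma~\ref{lem:factor}, from every $Y$ of rank at most $r$ one can erase at most $t=\lceil6C_1\eps^{-4}\alpha^{-1}r\log n\rceil$ lines so that the resulting matrix $Y^\circ$ satisfies
\[
\alpha\|Y^\circ\|_F^2\le(1+4\eps)\|Y\|_S^2
\]
and has all line energies at most $\|Y\|_S^2/(r\log n)$.
\end{lemma}

\begin{proof}
Take $K>\|Y\|_S^2$ and damp $Y$ at $\lambda=\eps^4K/(C_1r\log n)$. The damped matrix $Y'$ has $\|Y'\|_S^2\le K$. So \eqref{eq:sample} gives $(1-\eps)\alpha\|Y'\|_F^2\le(1+\eps)K$, and hence $\alpha\|Y'\|_F^2\le(1+4\eps)K\le3K$. Therefore $Y=Y'$ outside at most $6K/(\alpha\lambda)\le t$ lines. Erasing them proves both bounds with $K$ in place of $\|Y\|_S^2$. As there are finitely many sets of lines, we may let $K$ decrease to $\|Y\|_S^2$.
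\end{proof}

\subsection{Why a large spectral tail blocks memorisation}

Lemma~\ref{lem:erase} does not apply to the residual $T-Y$, which may have full rank. We will compare all residuals with a single one, chosen from part of the sample, and test that one on the remainder.

\begin{lemma}[A fixed residual]\label{lem:fixed}
Fix a matrix $E$ and integers $t\ge1$ and $m\ge24t/\alpha$. With probability at least $1-e^{-t}$, every matrix $E^\circ$ obtained from $E$ by erasing at most $t$ lines satisfies $\|E^\circ\|_S^2\ge\alpha\tau_m(E)/4$.
\end{lemma}

\begin{proof}
Assume $\tau=\tau_m(E)>0$ and damp $E$ at $\lambda=2\tau/m$. We claim that $\|E'\|_F^2\ge\tau$. Otherwise $E=E'$ outside fewer than $m$ lines, and erasing them from $E$ would give $\tau_m(E)\le\|E'\|_F^2<\tau$.

So $\|E'\|_S^2/\lambda$ is a sum of independent variables in $[0,1]$ with mean at least $\alpha m/2$. By \eqref{eq:chernoff} it is at least $\alpha m/4-2t$ with probability at least $1-e^{-t}$. Erasing any $t$ lines lowers it by at most $t$. Since $|E_{ab}|\ge|E'_{ab}|$,
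\[
\|E^\circ\|_S^2\ge\lambda(\alpha m/4-3t)\ge\lambda\alpha m/8=\alpha\tau/4.\qedhere
\]
\end{proof}

\begin{lemma}[Splitting the sample]\label{lem:split}
There are absolute constants $c_2,C_2>0$ such that, for every $T\in\C^{n\times n}$ and every integer $m\ge C_2\alpha^{-2}r\log n$, with probability at least $1-3n^{-10}$,
\[
\inf_{\rank Y\le r}\|T-Y\|_S^2\ge c_2\,\alpha\,\tau_m(T).
\]
\end{lemma}

\begin{proof}
Assume $\tau_m(T)>0$. Write $S=S_1\cup S_2$, where $S_1,S_2$ are independent samples of density $\beta=1-\sqrt{1-\alpha}\ge\alpha/2$. Fix $\eta>0$. Using $S_1$ alone, choose $Y_1$ of rank at most $r$ that minimises $\|T-Y_1\|_{S_1}^2$ to within $\eta$, and put $E=T-Y_1$.

Let $t$ be as in Lemma~\ref{lem:erase} for rank $2r$, density $\beta$ and $\eps=1/2$. Then $t\ge10\log n$. Put $m'=\lceil24t/\beta\rceil$, and choose $C_2$ so that $m\ge m'+r$. With probability at least $1-3n^{-10}$, Lemma~\ref{lem:factor} holds for both samples with $\eps=1/2$, and Lemma~\ref{lem:fixed} holds for $E$, $t$, $m'$ and $S_2$. Here we use that $E$ is independent of $S_2$.

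Now let $Y$ be any matrix of rank at most $r$, and put $K=\|T-Y\|_S^2+\eta$. The difference $Z=Y-Y_1$ has rank at most $2r$, and $\|Z\|_{S_1}^2\le4K$. By Lemma~\ref{lem:erase} for $S_1$, erasing at most $t$ lines gives a matrix $Z^\circ$ with $\beta\|Z^\circ\|_F^2\le12K$ and line energies at most $2K/(r\log n)$. Inequality \eqref{eq:sample} for $S_2$ then gives $\|Z^\circ\|_{S_2}^2\le CK$.

Erase the same lines from $E=(T-Y)+Z$. The triangle inequality gives $\|E^\circ\|_{S_2}^2\le CK$. On the other hand,
\[
\|E^\circ\|_{S_2}^2\ge\tfrac14\beta\,\tau_{m'}(E)\ge\tfrac18\alpha\,\tau_{m'+r}(T)\ge\tfrac18\alpha\,\tau_m(T).
\]
Thus $K\ge2c_2\alpha\tau_m(T)$, with $c_2$ independent of $\eta$. Take $\eta=c_2\alpha\tau_m(T)$.
\end{proof}

It remains to remove the dependence on $n$. The next lemma is a weak form of ridge leverage sampling \cite{cmm}, with a short proof included.

\begin{lemma}[Keeping few columns]\label{lem:sketch}
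Let $T$ be a matrix, $m\ge1$ and $s=640m^2$. There is a random nonnegative diagonal matrix $D$, with at most $s$ nonzero entries and $\E D_{bb}^2\le1$ for all $b$, such that $\tau_m(TD)\ge\tau_m(T)/2$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
If $\tau_m(T)=0$, take $D=0$. Otherwise put $\lambda=\tau_m(T)/m$, $M=TT^*+\lambda I$ and $A=M^{-1/2}T$. Then $\|A\|_F^2=\sum_i\sigma_i^2/(\sigma_i^2+\lambda)\le2m$. Draw $s$ independent indices, choosing $b$ with probability $q_b$ proportional to the energy of column $b$ of $A$. Let $D_{bb}^2$ be the number of draws of $b$ divided by $sq_b$, or $0$ if $q_b=0$.

The matrix $\Delta=AD^2A^*-AA^*$ always has trace zero, and $\E\|\Delta\|_F^2\le\|A\|_F^4/s\le1/160$. So $\|\Delta\|\le1/4$ with probability at least $0.9$. Assume this holds.

Let $\Pi$ be any orthogonal projection with kernel of dimension $m$, and put $B=M^{1/2}\Pi M^{1/2}$. This matrix has the same eigenvalues as $\Pi M\Pi$. Hence the trace norm of $B-\lambda I$ is $m\lambda+\|\Pi T\|_F^2\le2\|\Pi T\|_F^2$. Therefore
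\[
\|\Pi TD\|_F^2-\|\Pi T\|_F^2=\tr(B\Delta)=\tr\bigl((B-\lambda I)\Delta\bigr)\ge-\tfrac12\|\Pi T\|_F^2 .
\]
Minimising $\|\Pi TD\|_F^2$ over $\Pi$ proves the claim.
\end{proof}

\begin{theorem}[Eckart--Young on a random training set]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $T$ be any complex square matrix, let $r\ge1$ and $0<\alpha\le1$, and let $m\ge C\alpha^{-2}r\log(2r/\alpha)$ be an integer. With probability at least $1-m^{-10}$,
\[
\inf_{\rank Y\le r}\ \sum_{(a,b)\in S}|T_{ab}-Y_{ab}|^2\ \ge\ c\,\alpha\sum_{i>m}\sigma_i(T)^2 .
\]
\end{theorem}

\begin{proof}
Let $\tau=\tau_m(T)$ and $s=640m^2$. For large $C$, the hypothesis implies $m\ge C_2\alpha^{-2}r\log s$. By padding with zero lines we may assume that $T$ has size at least $s$.

Independently of $S$, apply Lemma~\ref{lem:sketch} to the columns of $T$ and then to the rows of $TD$. The result $\widetilde T=D'TD$ is supported on an $s\times s$ submatrix. It satisfies $\tau_m(\widetilde T)\ge\tau/4$ with probability at least $0.8$, and $\E(D'_{aa}D_{bb})^2\le1$ for all $a,b$.

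Call $S$ bad if some $Y$ of rank at most $r$ has $\|T-Y\|_S^2<c_2\alpha\tau/40$. Fix a bad $S$ and such a $Y$. By Markov's inequality, $\|D'(T-Y)D\|_S^2<c_2\alpha\tau/4$ with probability at least $0.9$. So, with probability at least $0.7$ over $(D,D')$,
\[
\|\widetilde T-D'YD\|_S^2<c_2\,\alpha\,\tau_m(\widetilde T),
\]
and the conclusion of Lemma~\ref{lem:split} fails on the $s\times s$ submatrix. For each fixed $(D,D')$, that failure has probability at most $3s^{-10}$ over $S$. Hence $0.7\Pr[S\text{ is bad}]\le3s^{-10}$, which proves the theorem with $c=c_2/40$.
\end{proof}

For a task, division by $|S|\approx\alpha p^2$ gives a training loss of at least a constant times $\tau_m(T)/p^2$. This holds simultaneously for all embeddings, weights and widths. In particular, a task of rank greater than $m$ is memorised with probability at most $m^{-10}$.

\subsection{Recovering the population floor}

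Theorem~\ref{thm:main} applies however small the tail is. When the tail carries a fixed share of the energy, the unit modulus of the target entries lets us recover $\delta^2$ itself.

We use the following bound of Bandeira and van Handel \cite[Corollary~3.12 and Remark~3.13]{bvh}. If a real $p\times p$ matrix $X$ has independent centred entries of modulus at most $1$ and variance at most $\alpha$, then $\Pr[\|X\|>C\sqrt{\alpha p}+u]\le2pe^{-cu^2}$. Let $T_S$ equal $T$ on $S$ and zero elsewhere. Treating real and imaginary parts separately shows that, if $\alpha p\ge\log p$, then with probability $1-O(p^{-10})$,
\begin{equation}\label{eq:op}
\|T_S-\alpha T\|\le C\sqrt{\alpha p}.
\end{equation}

\begin{theorem}[Additive lower bound]\label{thm:floor}
For every task, every $r\ge1$ and every $0<\eps\le1/2$, with probability $1-O(p^{-10})$,
\[
\inf_{\rank Y\le r}L_S(Y)\ \ge\ \delta^2-\eps(1-\delta^2)-C\eps^{-5}\,\frac{rp\log p}{N}.
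\]
\end{theorem}

\begin{proof}
The claim is trivial unless $\alpha p\ge C\eps^{-5}\log p$. In that case, with probability $1-O(p^{-10})$, Lemma~\ref{lem:factor} and \eqref{eq:op} hold, each line has at most $3\alpha p$ sampled entries, and $|S|\ge(1-\eps)N$. The last two statements follow from \eqref{eq:chernoff}.

If $\|Y\|_S=0$ then $L_S(Y)=1$. Otherwise
\begin{equation}\label{eq:gain}
|S|\bigl(1-L_S(Y)\bigr)=2\re\langle T,Y\rangle_S-\|Y\|_S^2\le\frac{|\langle T,Y\rangle_S|^2}{\|Y\|_S^2}.
\end{equation}
Take $Y^\circ$ and $t$ from Lemma~\ref{lem:erase} and write
\[
\langle T,Y\rangle_S=\alpha\langle T,Y^\circ\rangle+\langle T_S-\alpha T,Y^\circ\rangle+\langle T,Y-Y^\circ\rangle_S .
\]
As $\rank Y^\circ\le r$, we have $|\langle T,Y^\circ\rangle|\le p\sqrt{1-\delta^2}\,\|Y^\circ\|_F$. For the same reason, \eqref{eq:op} bounds the second term by $C\sqrt{\alpha pr}\,\|Y^\circ\|_F$. Lemma~\ref{lem:erase} now gives
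\begin{equation}\label{eq:three}
|\langle T,Y\rangle_S|\le\Bigl(\sqrt{(1+4\eps)N(1-\delta^2)}+C\sqrt{rp}\Bigr)\|Y\|_S+|\langle T,Y-Y^\circ\rangle_S|.
\end{equation}
The erased lines contain at most $3\alpha pt$ sampled entries, so the last term is at most $C\eps^{-2}\sqrt{rp\log p}\,\|Y\|_S$. Substitute in \eqref{eq:gain} and use $(x+y)^2\le(1+\eps)x^2+2y^2/\eps$. This gives
\[
1-L_S(Y)\le(1+C\eps)(1-\delta^2)+C\eps^{-5}rp\log p/N,
\]
and rescaling $\eps$ completes the proof.
\end{proof}

Optimising $\eps$ gives the lower bound $\delta^2-O\bigl((rp\log p/N)^{1/6}\bigr)$. The floor proposed in \cite{kam} therefore holds up to $o(1)$, for every task, once $N\gg kp\log p$.

\subsection{The sharp order for multiplication}

For $f(a,b)=ab$, every singular value of $T$ equals $\sqrt p$, so $1-\delta^2\le r/p$. Here we can find the true order of the error term. We use Warren's bound in the form that allows zero signs \cite{warren,pr}: a list of $M$ real polynomials of degree at most $d$ in $\nu$ variables takes at most $(CdM)^\nu$ sign vectors in $\{-1,0,1\}^M$.

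\begin{theorem}[Multiplication]\label{thm:ab}
Let $f(a,b)=ab$ and $r\ge1$. With probability $1-O(p^{-10})$, every $Y$ of rank at most $r$ satisfies
\[
L_S(Y)\ge1-C\,\frac{rp\log p}{N}.
\]
If $N\ge Cr^3p\log^4p$, the bound improves to $L_S(Y)\ge1-Crp/N$.
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{thm:floor} with $\eps=1/2$. For the second, use \eqref{eq:gain} and \eqref{eq:three} with $\eps=1/2$, so that $t=\Theta(\alpha^{-1}r\log p)$. Split $Y-Y^\circ$ into its part on the erased rows and its remaining part on the erased columns. Each part has rank at most $r$ and sampled norm at most $\|Y\|_S$. By symmetry it suffices to prove that, with probability $1-O(p^{-10})$,
\begin{equation}\label{eq:strip}
|\langle T,Z\rangle_S|^2\le Crp\,\|Z\|_S^2
\end{equation}
for all $Z$ of rank at most $r$ supported on a set $I$ of at most $t$ rows.

For $U\in\C^{I\times r}$ and $A\subseteq I$, let $U_A$ be the restriction of $U$ to the rows in $A$. Let $g_U(b,A)$ be the squared norm of the projection of $(T_{ab})_{a\in A}$ onto the column space of $U_A$. Then $g_U(b,A)\le|A|$. Since $\|T\|^2=p$, we also have
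\begin{equation}\label{eq:bessel}
\sum_bg_U(b,A)\le rp\qquad\text{for each fixed }A.
\end{equation}
Put $S_b=\{a\in I:(a,b)\in S\}$. For fixed $I$, these sets are independent and identically distributed. By Cauchy--Schwarz, \eqref{eq:strip} follows if $\sum_bg_U(b,S_b)\le Crp$ for all $I$ and $U$. Let $h=\lceil7\alpha t\rceil=\Theta(r\log p)$.

Consider first the columns with $|S_b|>h$. We have
\[
\E\exp\bigl(|S_b|\mathbf 1_{|S_b|>h}\bigr)\le1+e^{-h}\,\E e^{2|S_b|}\le2 .
\]
By Markov's inequality and a union bound over at most $2^p$ sets $I$, these columns contribute at most $2p$, except with probability $(4/e^2)^p$.

For the other columns, set $\tilde g_U(b,A)=\lceil g_U(b,A)\rceil$ if $|A|\le h$, and $\tilde g_U(b,A)=0$ otherwise. For fixed $I$ and $U$, \eqref{eq:bessel} gives $\E\sum_b\tilde g_U(b,S_b)\le(r+1)p$. Hence \eqref{eq:chernoff} gives
\begin{equation}\label{eq:light}
\Pr\Bigl[\sum_b\tilde g_U(b,S_b)>2(r+1)p+hu\Bigr]\le e^{-u}.
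\end{equation}

We count the functions $\tilde g_U$. For $Q\subseteq\{1,\dots,r\}$, let $\Gamma_{A,Q}$ be the Gram determinant of the columns of $U_A$ indexed by $Q$. Let $\Gamma_{A,Q,b}$ be the Gram determinant after $(T_{ab})_{a\in A}$ is appended. If $Q$ is maximal with $\Gamma_{A,Q}\ne0$, then $\Gamma_{A,Q,b}/\Gamma_{A,Q}=|A|-g_U(b,A)$. So $\tilde g_U$ is determined by the signs of
\[
\Gamma_{A,Q}\quad\text{and}\quad\Gamma_{A,Q,b}-(|A|-j)\Gamma_{A,Q}\qquad(|A|\le h,\ j=0,\dots,h).
\]
These are $p^{O(h)}$ real polynomials of degree at most $2r$ in at most $2rt$ real variables. By Warren's bound there are at most $\exp(Crth\log p)$ pairs $(I,\tilde g_U)$. We can therefore take a union bound in \eqref{eq:light} with $u=O(rth\log p)$. Finally,
\[
hu=O(\alpha^{-1}r^4\log^4p)=O(rp)
\]
by the hypothesis on $N$.
\end{proof}

\section{Constructions}

The lower bounds use only the rank of the output, so one might expect the special form \eqref{eq:arch} to allow much stronger ones. We now construct networks that match Theorem~\ref{thm:main} and, at fixed degree, Theorem~\ref{thm:ab}.

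\subsection{Non-representable tasks can be memorised}

We need the standard estimate for greedy colouring. Suppose a graph has at most $v$ vertices, its edges are independent, and each edge is absent with probability at least $e^{-q}$. If the current $\kappa$ colour classes have sizes $n_i$, the next vertex has a neighbour in all of them with probability at most $\prod_i(1-e^{-qn_i})\le\exp(-\sum_ie^{-qn_i})$. By convexity and a union bound,
\begin{equation}\label{eq:colour}
\Pr[\text{greedy colouring with $\kappa$ colours fails}]\le v\exp\bigl(-\kappa e^{-qv/\kappa}\bigr).
\end{equation}

For $1\le R\le p$, define the task $f_R(a,b)=1$ if $a=b\in\{0,\dots,R-1\}$, and $f_R(a,b)=0$ otherwise. Its target differs from the all-ones matrix by a matrix of rank $R$, so it has rank at least $R-1$.

\begin{theorem}[Memorisation above the barrier]\label{thm:mem}
Suppose that $k^{-10}\le\alpha\le1/2$ and
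\[
R\le\min\Bigl\{p,\ \frac{(k-2)\log(k-2)}{24\,\alpha^2}\Bigr\}.
\]
Then a network of degree $k$ with unit-modulus embeddings memorises $f_R$, with probability tending to $1$ as $k\to\infty$, uniformly in $p$, $R$ and $\alpha$.
\end{theorem}

\begin{proof}
Put $\kappa=k-2$ and $v=\kappa\log\kappa/(8\alpha)\ge3\alpha R$. Let $V=\{a<R:(a,a)\in S\}$. By \eqref{eq:chernoff}, $|V|\le v$ except with probability $e^{-v/3}$.

Join distinct $a,b\in V$ if $(a,b)$ or $(b,a)$ lies in $S$. Given $V$, the edges are independent, and each is absent with probability $(1-\alpha)^2\ge e^{-4\alpha}$. By \eqref{eq:colour} there is a proper colouring $\chi:V\to\{1,\dots,k-2\}$, except with probability $ve^{-\sqrt\kappa}=o(1)$.

Let $\zeta=e^{2\pi i/k}$. Set $e_1(a)=e_2(a)=\zeta^{\chi(a)}$ for $a\in V$. For $a\notin V$, set $e_1(a)=1$ and $e_2(a)=\zeta^{k-1}$. Choose the coefficients in \eqref{eq:arch} to give the form
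\[
y^k+\frac{\omega-1}{k}\sum_{l=0}^{k-1}x^ly^{k-l}.
\]
On $k$-th roots of unity this equals $\omega$ when $x=y$ and $1$ otherwise. For $(a,b)\in S$, we have $e_1(a)=e_2(b)$ exactly when $a=b\in V$, because $\chi$ is proper. So $Y=T$ on $S$.
\end{proof}

The construction explains both factors of $1/\alpha$. Only a fraction $\alpha$ of the special entries is sampled, and about $\alpha^{-1}\log k$ of the sampled ones can share an embedding.

\begin{corollary}[The largest memorisable rank]\label{cor:rank}
Let $k$ be sufficiently large and $k^{-10}\le\alpha\le1/2$. Among tasks modulo $p$ that can be memorised at degree $k$ with probability at least $1/2$, the largest rank is
\[
\Theta\bigl(\min\{p,\ \alpha^{-2}k\log k\}\bigr).
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:main} with $r=k+1$, since $\log(2r/\alpha)=O(\log k)$. The lower bound is Theorem~\ref{thm:mem}.
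\end{proof}

For example, $f_p$ tests whether $a=b$. Its target has eigenvalues $\omega-1$ and $p+\omega-1$, so representing it requires $k\ge p-1$. At any fixed $\alpha\le1/2$, including the value $0.4$ used in \cite{kam}, the degree needed to memorise it is only $\Theta(\alpha^2p/\log p)$ as $p\to\infty$.

\subsection{Every column contains an example that can be fitted}

\begin{proposition}[Fitting by scale separation]\label{prop:free}
Take any task and any nonempty $S$, with $n_b$ entries in column $b$. Then
\[
\inf_{\rank Y\le r}L_S(Y)\le1-\frac1{|S|}\sum_b\min\{r,n_b\}.
\]
The bound for $r=1$ also holds for the infimum over networks of any degree $k\ge2$.
\end{proposition}

\begin{proof}
Regard the rows as the integers $0,\dots,p-1$, and let $0<\eta<1$. Let $q_b$ be the polynomial of least degree that takes the value $\eta^{-a}T_{ab}$ at the first $\min\{r,n_b\}$ sampled rows $a$ of column $b$. Take $q_b=0$ if $n_b=0$. The matrix $Y_{ab}=\eta^aq_b(a)$ has rank at most $r$ and fits these entries exactly.

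If $a_b$ is the last interpolated row, the coefficients of $q_b$ are $O_p(\eta^{-a_b})$. So $Y_{ab}\to0$ as $\eta\to0$ for every $a>a_b$, and the squared error at each remaining sampled entry tends to $1$. When $r=1$, each $q_b$ is a constant. Then $Y_{ab}=e_1(a)^{k-1}e_2(b)$ with $e_1(a)=\eta^{a/(k-1)}$ and $e_2(b)=q_b$.
\end{proof}

\begin{corollary}[The optimal loss on multiplication]\label{cor:ab}
Let $f(a,b)=ab$, $k\ge2$ and $N\ge Ck^3p\log^4p$. With probability $1-O(p^{-10})$, the infimum $L^*$ of the training loss over networks of degree $k$ satisfies
\[
c\,\frac pN\le1-L^*\le C\,\frac{kp}{N},
\]
and the infimum over all matrices of rank at most $k+1$ is $1-\Theta(kp/N)$.
\end{corollary}

\begin{proof}
By \eqref{eq:chernoff}, every column has between $k+1$ and $3\alpha p$ sampled entries with the stated probability. Combine Proposition~\ref{prop:free} with Theorem~\ref{thm:ab}.
\end{proof}

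For fixed $k$ and $\alpha$, the quantity $p/N$ has order $N^{-1/2}$. This proves \eqref{eq:claim} for multiplication at a constant training fraction. With $N\approx p^{3/2}$, however, the loss falls to $1-\Omega(p^{-1/2})$, while \eqref{eq:claim} would keep it above $1-O(p^{-3/4})$. So for learned encodings \eqref{eq:claim} cannot hold with a constant that depends only on $k$.

\subsection{The remaining logarithm is a question about rigidity}

At fixed $\alpha$, Theorem~\ref{thm:ab} rules out memorising multiplication up to rank of order $p/\log p$. If its second bound held for all $r$, it would do so up to order $p$. That would have the following consequence.

\begin{proposition}[Reduction to rigidity]\label{prop:rigid}
Fix $\alpha\in(0,1)$ and $\rho>0$. Suppose that for all large $p$, with probability at least $1/2$, no matrix of rank at most $\rho p$ agrees with $T=(\omega^{ab})$ on $S$. Then for every constant $B>0$ and all large $p$, the rank of $T$ cannot be lowered to $\rho p/2$ by changing $Bp$ entries.
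\end{proposition}

\begin{proof}
Suppose $T=Y_0+E$, where $\rank Y_0\le\rho p/2$ and $E$ has at most $Bp$ nonzero entries. At most $\rho p/4$ lines of $E$ have more than $d=\lceil8B/\rho\rceil$ nonzero entries. Move them into $Y_0$, whose rank is then at most $3\rho p/4$.

The support $J_a$ of a row of $E$ now meets the supports of fewer than $d^2$ other rows. So the rows split into $d^2$ families, each with pairwise disjoint supports. Within a family, join $a$ and $a'$ if $S$ meets $\{a\}\times J_{a'}$ or $\{a'\}\times J_a$. Distinct pairs involve disjoint sets of entries, and each edge is absent with probability at least $(1-\alpha)^{2d}$. By \eqref{eq:colour}, with probability $1-o(1)$ each family can be coloured with $O_{\alpha,d}(p/\log p)$ colours.

Replace every row of $E$ by the sum of the rows of its family and colour. This changes no entry in $S$ and gives a matrix of rank $o(p)$. Adding $Y_0$ contradicts the hypothesis.
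\end{proof}

We know of no such superlinear rigidity bound for the Fourier matrix. The proposition does not exclude a stronger bound for networks that uses the form \eqref{eq:arch} beyond its rank.

\section{Related Work}\label{sec:related}

The question comes from the study of modular arithmetic in neural networks. The closest theorems concern minrank and matrix completion, and the proof borrows from online learning and randomised linear algebra.

\paragraph{Grokking and representability.}
Power et al.\ \cite{power} reported grokking on small algorithmic tasks, and Doshi et al.\ \cite{doshi} proposed a classification of the learnable modular polynomials. The architecture studied here, its rank barrier and the population floor for multiplication are due to Kam et al.\ \cite{kam}. Their training-loss argument treats a fixed linear space of outputs, and our counterexamples do not affect that case. The follow-up \cite{kam2} trains a linear read-out on fixed features.

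\paragraph{Minrank and rigidity.}
Golovnev, Regev and Weinstein \cite{grw} showed that a random graph of constant density has minrank $\Theta(n/\log n)$ over small finite fields. Alon, Balla, Gishboliner, Mond and Mousset \cite{abgmm} proved this over every field. Their theorem essentially contains the statement that a diagonal target cannot be fitted exactly. Their proofs count supports or zero patterns, and give no estimate for the error of an approximate fit. The colouring in Theorem~\ref{thm:mem} is the classical clique-cover bound on minrank, realised here by scalar embeddings. Matrix rigidity was introduced by Valiant \cite{valiant}. The non-rigidity of Fourier matrices is due to Dvir and Liu \cite{dl}, and Malykhin \cite{malykhin} gives further low-rank approximations.

\paragraph{Matrix completion.}
The uniform comparisons of sampled and population error by Foygel and Srebro \cite{fs} and by Negahban and Wainwright \cite{nw} restrict the max-norm or the spikiness of the matrices. Learned embeddings obey no such restriction. Kelner, Li, Liu, Sidford and Tian \cite{kllst} recover a fixed low-rank matrix, from noisy entries and without incoherence, on most of its rows and columns. The idea of giving up a few lines, used in Lemma~\ref{lem:erase}, appears there. Recent work on optimal sample complexity \cite{hariri,yan} concerns the recovery of low-rank targets. To our knowledge, none of these results gives a lower bound like Theorem~\ref{thm:main}, in which the target is arbitrary and the fitted matrix is constrained only in rank.

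\paragraph{Tools.}
Christiano \cite{christiano} used the strong concavity of the log-determinant in online learning. Bounding the number of corrections by a potential is the mechanism of Hardt and Rothblum \cite{hr}. Assigning each entry to the first scale at which it is large, as in Lemma~\ref{lem:factor}, follows Haviv and Regev \cite{havreg}. Cohen, Musco and Musco \cite{cmm} prove stronger versions of Lemma~\ref{lem:sketch}.

\section{Discussion}

With a learned encoding, representation and memorisation have different thresholds. A network of degree $k$ represents only tasks of rank at most $k+1$. In the range of Corollary~\ref{cor:rank}, the rank of the tasks it can memorise reaches order $\alpha^{-2}k\log k$ and goes no further. The proposal of Kam et al.\ that rank obstructs memorisation at every width is thus correct after this change of scale.

Our results concern the best fit that exists, and do not say whether gradient descent finds it. The fits of Proposition~\ref{prop:free} use embeddings of very different sizes, which weight decay would penalise. The constants are also too large to give numerical predictions at $p=97$.

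Three quantitative gaps remain. We have not shown that the logarithm in Theorem~\ref{thm:main} is optimal when $\alpha$ is smaller than every fixed power of $1/k$. We do not claim that the exponent $1/6$ after Theorem~\ref{thm:floor} is optimal for general tasks. Finally, Corollary~\ref{cor:ab} fixes the dependence on $k$ for matrices of rank $k+1$, but leaves a factor $k$ for networks. A sharper loss bound there would have to use the fact that all $k+1$ rank-one terms in \eqref{eq:arch} are built from the same two embeddings.

\end{document}
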